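# Kernel Zeros and the Most Powerful Bandwidth for a Roughness Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang (1995) tests uniformity on $[0,1]$ with a kernel estimate of the roughness $\int f'^2$. For the interior form of this statistic, we find the bandwidth that minimizes the exact type II error probability against a fixed alternative. The alternative is positive and continuously differentiable, with a generic condition on its two end values. The kernel is a symmetric Lipschitz density with compact support, and the bandwidth ranges from $n^{-2/5}$ to a small constant. The answer depends on the zeros of the Fourier transform of the kernel. A single non-real zero makes the best bandwidth of order $n^{-1/5}$. When all zeros are real, it is governed by a logarithmic integral of the transform; the order is $n^{-1/7}$ for the Epanechnikov and biweight kernels and $n^{-5/31}$ for the triweight. With the best bandwidth, the logarithm of the error probability exceeds the Stein bound by at least a constant times $n^{5/7}$. We find the infimum of this constant over all kernels and show that no kernel attains it.

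*Key words and phrases:* Goodness-of-fit; bandwidth selection; large deviations; outer functions; real zeros.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$. To test $f\equiv1$, Huang (1995) rejects for large values of an estimate of $\int f'^2$. The interior form of the estimate, called $T_1$ in the simulations of that paper, is

$$T=\frac1{n(n-1)h^4}\sum_{i\ne j}\int_h^{1-h}K'\Big(\frac{X_i-x}h\Big)K'\Big(\frac{X_j-x}h\Big)\,dx. \tag{1.1}$$

Huang chooses $h$ by maximizing a normal approximation to the power of a boundary-corrected form, and obtains the order $n^{-1/7}$ for every kernel $K$. Against a fixed alternative, however, acceptance is a large deviation, and a normal approximation does not describe it. We ask which bandwidth and which kernel minimize the type II error probability of (1.1) itself.

Earlier choices of kernel and bandwidth for such tests rest on local alternatives. Examples are Ghosh and Huang (1991), for the test of Bickel and Rosenblatt (1973), and Gao and Gijbels (2008). For a fixed alternative, Stein's lemma says that the best error probability at a fixed level is $\exp\{-nD+o(n)\}$, where $D=-\int_0^1\log f$. Zhu, Chen, Yang and Chen (2019) show that tests built on a fixed bounded continuous characteristic kernel attain this exponent. The exponent therefore does not distinguish among those kernels. Harsha, Ravi and Koch (2024) find the next term, of order $\sqrt n$, for divergence tests on a finite alphabet. We know of no corresponding result for a smoothing test with shrinking bandwidth.

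Under Conditions (C) below, we show that the next term for (1.1), at the best bandwidth, has order between $n^{5/7}$ and $n^{4/5}$. The order $n^{4/5}$ occurs exactly when the Fourier transform $\hat K$ has a non-real zero. The reason is that each zero $\omega$ of $\hat K$ gives a wave $e^{i\omega x/h}$ that the smoother annihilates. A sample from $f$ can escape detection by imitating the uniform density plus such waves. A wave with non-real $\omega$ concentrates at an endpoint, where it can have amplitude of order one. A wave with real $\omega$ fills the interval, and its useful amplitude is only of order $h$.

The analysis uses Beurling's (1949) outer functions. It is close in spirit to the work of Grenander and Rosenblatt (1954) on prediction errors. Burnol (2002, Theorem 1.4) expresses an approximation error of this kind as a sum over the boundary zeros of a polynomial, and our projection onto finitely many waves follows that method. Here there are infinitely many zeros, and the size of the approximant must also be controlled.

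Section 2 gives the order of the second term for every kernel. Section 3 gives sharp constants and treats the choice of kernel. Section 4 works out some common kernels, and the proofs are in the Appendix. The boundary-corrected statistics of Huang (1995) and data-driven bandwidths are not treated.

## 2 The type II error

Put

$$\ell=\log f+D,\qquad \ell_0=\ell(0),\qquad \ell_1=\ell(1),\qquad L(x)=\int_0^x\ell ,$$

so that $L(1)=0$. Write $R=\int K'^2$, $\mu_2=\int x^2K$ and $\hat u(z)=\int u(y)e^{izy}dy$. The symbol $\|\cdot\|$ denotes the $L^2$ norm.

**Conditions (C):**

(C1) The density $f$ is positive and continuously differentiable on $[0,1]$, and $f\not\equiv1$.

(C2) The kernel $K$ is a symmetric probability density, Lipschitz on $\mathbb R$. The smallest closed interval containing its support is $[-1,1]$.

(C3) $|\ell_0|\ne|\ell_1|$. Equivalently, $f(0)\ne f(1)$ and $f(0)f(1)\ne e^{-2D}$.

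The test accepts when $T\le c_{n,h}$. We assume only that $|c_{n,h}|\le C_0n^{-1}h^{-5/2}$ for a constant $C_0$. This covers Huang's critical value. By Chebyshev's inequality it also covers the exact critical value at any fixed level, since under the null $T$ has mean zero and variance $O(n^{-2}h^{-5})$. Define $\Delta_n(h)$ by

$$P_f(T\le c_{n,h})=\exp\{-nD+\Delta_n(h)\}. \tag{2.1}$$

Let $G(z)=z\hat K(z)$, let $\nu(dx)=dx/\{\pi(1+x^2)\}$, and set

$$S(\varepsilon)=\int\log\Big(1+\frac{\varepsilon^2}{G(x)^2}\Big)\,\nu(dx). \tag{2.2}$$

This function is finite, continuous and increasing, with $S(0+)=0$. It measures how strongly $G$ vanishes on the real line and at infinity. If $\hat K$ has only real zeros, put $s_K(t)=S(\varepsilon)$, where $\varepsilon$ solves $\varepsilon^2S(\varepsilon)=1/t$. Otherwise put $s_K(t)=1$. Finally, let

$$\Gamma_n(h)=\min\{n,(n/h^3)^{1/2}\}+nh^2+nh\,s_K(nh^2).$$

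**Theorem 2.1** *Assume Conditions (C). There are $h_0,c>0$ such that, for all large $n$,*

$$\Delta_n(h)\ge c\,\Gamma_n(h),\qquad n^{-2/5}\le h\le h_0 .$$

*For each $a>0$ there is $C$ such that, for all large $n$,*

$$\Delta_n(h)\le C\,\Gamma_n(h),\qquad n^{-2/5}\le h\le n^{-a}.$$

*The upper bound does not need (C3).*

Fix such an $h_0$, and let $\Delta_n^*$ be the infimum of $\Delta_n(h)$ over $[n^{-2/5},h_0]$. Call a sequence $h_n$ in this range *optimal* if $\Delta_n(h_n)\le\Delta_n^*+1$.

**Corollary 2.1** *Assume Conditions (C), and let $h_n$ be optimal. Then $\Delta_n^*\ge cn^{5/7}$ for some $c>0$ and all large $n$. Moreover:*

*(a) If $\hat K$ has a non-real zero, then $h_n\asymp n^{-1/5}$ and $\Delta_n^*\asymp n^{4/5}$. Otherwise $\Delta_n^*=o(n^{4/5})$.*

*(b) If all zeros are real and $S(\varepsilon)=O(\varepsilon^{1/2})$ as $\varepsilon\to0$, then $h_n\asymp n^{-1/7}$ and $\Delta_n^*\asymp n^{5/7}$.*

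*(c) If all zeros are real and $S(\varepsilon)\asymp\varepsilon^{1/m}$ as $\varepsilon\to0$, with $m\ge2$, then*

$$h_n\asymp n^{-(2m-1)/(10m+1)},\qquad \Delta_n^*\asymp n^{(8m-1)/(10m+1)}.$$

## 3 Optimal bandwidth and kernel

When all zeros of $\hat K$ are real, Hadamard's theorem gives $\hat K(z)=\prod_{\omega>0}(1-z^2/\omega^2)$. Comparing the coefficients of $z^2$ shows that $\sum_\omega\omega^{-2}=\mu_2$, where the sum is over zeros of both signs, with multiplicity. Define the almost periodic function

$$Q(t)=\sum_\omega\frac{|\ell_0-\ell_1e^{i\omega t}|^2}{\omega^2},\qquad Q_*=\inf_tQ(t).$$

Then $Q_*\ge\mu_2(|\ell_0|-|\ell_1|)^2$, with equality if $\ell_0\ell_1\ge0$.

**Theorem 3.1** *Assume (C1) and (C2). Suppose that $\hat K$ has only real zeros and that $S(\varepsilon)=o(\varepsilon^{1/2})$ as $\varepsilon\to0$. If $h\to0$ and $nh^3\to\infty$, then*

$$\Delta_n(h)=\|L\|\Big(\frac{Rn}{h^3}\Big)^{1/2}+\frac{nh^2}2\,Q(1/h)+o\big\{(n/h^3)^{1/2}+nh^2\big\}. \tag{3.1}$$

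**Corollary 3.1** *If (C3) also holds, every optimal sequence satisfies $Q(1/h_n)\to Q_*$ and*

$$h_n\sim\Big(\frac{9R\|L\|^2}{4Q_*^2\,n}\Big)^{1/7},\qquad \Delta_n^*\sim\frac76\Big(\frac{81}{16}R^2\|L\|^4Q_*^3\Big)^{1/7}n^{5/7}. \tag{3.2}$$

The bandwidth (3.2) has the same order as formula (3.11) of Huang (1995), but its constant involves no derivative of $f$. When $\ell_0\ell_1\ne0$, the function $Q$ is not constant. Near the optimum, a bounded change in $1/h$ can then change $\Delta_n(h)$ by a constant factor.

Condition (C3) cannot simply be omitted. If $f(0)=f(1)$, then $Q_*=0$, and (3.1) gives $\limsup n^{-5/7}\Delta_n^*\le0$.

Now let the kernel vary. Write $K_p(x)\propto(1-x^2)_+^p$, so that $K_2$ is the biweight kernel used by Huang.

**Theorem 3.2** *Assume (C1) and (C3), and put*

$$C_f=\frac76\Big\{\frac{81}{16}\cdot\frac{225}{7^5}\,\|L\|^4\big(|\ell_0|-|\ell_1|\big)^6\Big\}^{1/7}.$$

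*Every kernel satisfying (C2) has $\liminf n^{-5/7}\Delta_n^*>C_f$. There are kernels satisfying (C2) for which $\lim n^{-5/7}\Delta_n^*$ exists and is arbitrarily close to $C_f$. If $\ell_0\ell_1\ge0$, one may take $K_p$ with $p\uparrow2$.*

Thus, when $\ell_0\ell_1\ge0$, the biweight is the limit of asymptotically best kernels, and yet it is strictly beaten by $K_p$ for $p$ slightly below 2.

## 4 Some common kernels

Let $Z$ be the zero set of $G$. For fixed $m\ge1$ we use

$$\int_0^1\log(1+a^2t^{-2m})\,dt\asymp\log(1+a^{1/m}),\qquad a>0 .$$

**Example 1:** For $p\ge1$, $\hat K_p(x)$ is a multiple of $x^{-p-1/2}J_{p+1/2}(x)$, whose zeros are real and simple (Watson 1944, Chapter 15). The large-argument expansions of the Bessel function and its derivative show that the gaps of $Z$ are bounded above and below, and that $|G(x)|\asymp(1+|x|)^{-p}\operatorname{dist}(x,Z)$. Hence

$$S(\varepsilon)\asymp\sum_{j\ge1}j^{-2}\log(1+\varepsilon j^p).$$

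This has order $\varepsilon^{1/p}$ for $p>1$ and $\varepsilon\log(1/\varepsilon)$ for $p=1$. Theorem 3.1 applies when $1\le p<2$.

**Example 2:** The density of the mean of $m\ge2$ independent uniform variables on $(-1,1)$ has $\hat K(x)=\{m\sin(x/m)/x\}^m$. Here $|G(x)|\asymp|x|^{1-m}\operatorname{dist}(x,Z)^m$ for $|x|\ge1$. Therefore

$$S(\varepsilon)\asymp\varepsilon+\sum_{j\ge1}j^{-2}\log(1+\varepsilon^{1/m}j^{1-1/m})\asymp\varepsilon^{1/m}.$$

**Example 3:** By Hadamard's theorem, $\hat K$ always has zeros. If $\hat K>0$ on the real line, they are all non-real. This happens for $K(x)=\frac32(1-|x|)_+^2$, where $\hat K(x)=6(x-\sin x)/x^3$.

Under (C1) and (C3), Corollary 2.1 gives the following orders.

| Kernel | Optimal $h_n$ | $\Delta_n^*$ |
|---|---|---|
| Epanechnikov, biweight, triangular | $n^{-1/7}$ | $n^{5/7}$ |
| Triweight | $n^{-5/31}$ | $n^{23/31}$ |
| Parzen (Example 2, $m=4$) | $n^{-7/41}$ | $n^{31/41}$ |
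| Any kernel in (C2) with $\hat K>0$ | $n^{-1/5}$ | $n^{4/5}$ |

The order $n^{-1/7}$ used in Huang's simulations is thus correct for the biweight, but not for every kernel.

## 5 Appendix—Proofs

Constants $c,C$ may depend on $f$, $K$ and $C_0$. Put

$$N=1/h,\qquad Y_i=X_i/h,\qquad \lambda(y)=\ell(hy),\qquad k(y)=K'(y-1).$$

Then $k$ vanishes outside $[0,2]$, $\int k=0$, and $\hat k(z)=-ie^{iz}G(z)$. For $0\le s\le N-2$ define

$$b_y(s)=k(y-s),\qquad Bu(s)=\int_0^Nk(y-s)u(y)\,dy,\qquad V=\sum_ib_{Y_i}.$$

We have $\|b_y\|^2\le R$, with equality for $2\le y\le N-2$. The test accepts exactly when

$$\|V\|^2\le\sum_i\|b_{Y_i}\|^2+c',\qquad\text{where }|c'|=n(n-1)h^3|c_{n,h}|\le C_0n\sqrt h. \tag{5.1}$$

Since $T$ is invariant under $X_i\mapsto1-X_i$, we take $|\ell_0|>|\ell_1|$ whenever (C3) is assumed.

We use three facts about the Hardy space $H^2$ of the upper half-plane (Garnett 1981, Chapter II).

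- (H1) The map $u\mapsto\hat u$ takes $L^2(0,\infty)$ onto $H^2$. For nonzero $F\in H^2$, $\log|F|\in L^1(\nu)$ and $\log|F(i)|\le\int\log|F|\,d\nu$.
- (H2) An entire function in $H^2$ with no zeros in the open half-plane equals $e^{iaz}$ times an outer function, with $a\ge0$.
- (H3) A bounded analytic function divided by an outer function lies in $H^2$ if its boundary values are square integrable.

The stated properties of $S$ follow from (H1) applied to $\hat k$. If $\hat K$ has only real zeros, then $\hat k$ is outer. Indeed, $a>0$ in (H2) would force $k=0$ on $(0,a)$, contrary to (C2).

The first lemma reduces the problem to two deterministic ones.

**Lemma 5.1** *(a) If $\psi\in L^2(0,N-2)$ is real and $r=\lambda-k*\psi$ on $[0,N]$, then*

$$\Delta_n(h)\le\{n(R+C_0\sqrt h)\}^{1/2}\|\psi\|+nh\int_0^N(e^r-1-r).$$

*(b) Fix $\delta\in(0,1)$. There is $h_\delta>0$ such that the following holds for large $n$ and $n^{-2/5}\le h\le h_\delta$. If $u$ is real, $|u|\le1/4$ and $\|Bu\|\le(1-\delta)\{R/(nh^2)\}^{1/2}$, then*

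$$\Delta_n(h)\ge nh\int_0^N\big(\lambda u-\tfrac12u^2-4|u|^3\big)-C\sqrt n .$$

**Proof:** (a) Changing to the uniform law gives $e^{\Delta_n(h)}=E_0[\exp\sum\lambda(Y_i);\text{accept}]$. Now $\sum\lambda(Y_i)=\langle\psi,V\rangle+\sum r(Y_i)$, and (5.1) bounds $\|V\|$. Since $\int_0^N r=0$, we have $E_0e^{r(Y_1)}=1+h\int(e^r-1-r)$. This proves (a).

(b) Let $\tilde u=u-h\int_0^Nu$ and $g(x)=1+\tilde u(x/h)$. Then $g$ is a density with values in $[1/2,3/2]$. Take $A\ge1$ and $M=\lceil A/h\rceil$. Divide $[0,1]$ into $M$ intervals of $g$-masses $n_j/n$, where $n_j\in\{\lfloor n/M\rfloor,\lceil n/M\rceil\}$. Each has length at most $4h/A$.

Let $\mathcal A$ be the event that the cell counts are exactly the $n_j$. This is the most probable value of the count vector under $g$, so $P_g(\mathcal A)\ge(n+1)^{-M}$. Given $\mathcal A$, the sample consists, up to order, of independent points drawn from $g$ within the cells. Therefore

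$$E_g(V\mid\mathcal A)=nhBu,\qquad E_g(\|V-nhBu\|^2\mid\mathcal A)\le n\sup_{|t|\le4/A}\|k-k(\cdot+t)\|^2 .$$

Choose $A$ so that the supremum is at most $\delta^2R/64$. With conditional probability at least $3/4$, we then have $\|V\|\le(1-\delta/4)\sqrt{nR}$. On $\mathcal A$, at most $18nh$ observations lie outside $[2h,1-2h]$, so $\sum\|b_{Y_i}\|^2\ge nR(1-18h)$. For small $h$, these two bounds imply (5.1).

Given $\mathcal A$, the sum $\sum\log(f/g)(X_i)$ has variance at most $Cn$ and mean

$$-nD+nh\int_0^N\{\lambda u-(1+\tilde u)\log(1+\tilde u)+\tilde u\}.$$

With conditional probability at least $3/4$, it is within $C\sqrt n$ of this mean. Changing measure from $f$ to $g$ on the intersection of the two events gives

$$P_f(\text{accept})\ge\tfrac12(n+1)^{-M}\exp(\text{mean}-C\sqrt n).$$

Here $M\log(n+1)=o(\sqrt n)$. To finish, use $(1+t)\log(1+t)-t\le(t^2+|t|^3)/2$ for $|t|\le1/2$, together with $\|\tilde u\|\le\|u\|$ and $\|\tilde u\|_3\le2\|u\|_3$. $\square$

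Next we isolate the effect of the endpoints. Let $w(y)=\int_{y-1}^1K-K(y-1)$ on $[0,2]$, and $w=0$ elsewhere. This function is Lipschitz except for a jump at 0, and

$$\hat w(z)=\frac iz\{1-e^{iz}\hat K(z)\}-e^{iz}\hat K(z).$$

Thus $|\hat w(x)|^2\le C/(1+x^2)$, $\hat w(0)=0$, and $\hat w(\omega)=i/\omega$ at each zero $\omega$ of $\hat K$.

**Lemma 5.2** *There is $\psi_0\in L^2(0,N-2)$ with $\|\psi_0\|\le N^{3/2}\|L\|$ such that, on $[0,N]$,*

$$\lambda=k*\psi_0+\ell_0w+\ell_1w(N-\cdot)+r_0,\qquad\|r_0\|_\infty=O(h),\quad\|r_0\|^2=o(h).$$

**Proof:** Extend $\ell$ to a $C^1$ function on $\mathbb R$. Put $\Lambda(s)=NL(h(s+1))$, and let $\psi_0$ be its restriction to $[0,N-2]$. Since $K$ is symmetric, uniformly on $[0,N]$,

$$k*\Lambda(y)=\int K(t)\ell(h(y-t))\,dt=\lambda(y)+o(h).$$

On $[-2,0]$ we have $\Lambda(s)=\ell_0(s+1)+O(h)$. Integration by parts gives $\int_{-2}^0k(y-s)(s+1)\,ds=w(y)$ for $y\ge0$. On $[N-2,N]$ we have $\Lambda(s)=\ell_1(s+1-N)+O(h)$, and $k(2-t)=-k(t)$ gives the reflected term. The $O(h)$ errors affect only intervals of bounded length. $\square$

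If $\psi^\sharp(s)=-\psi(N-2-s)$, then $k*\psi^\sharp(y)=k*\psi(N-y)$. It therefore suffices to approximate $w$ at the left end. The next lemma moves an approximation from the half-line to $[0,N]$ and makes its error bounded. Put $k_j(y)=(y-1)^jk(y)$, so that $|\hat k_j|=|G^{(j)}|$ on $\mathbb R$. Let $\rho_d=d^{-1}1_{[0,d]}$.

**Lemma 5.3** *Let $J\ge1$, $h\le1/6$, $h^{J+1}\le\varepsilon$ and $0<d\le1$. For $v\in L^2(0,2)$ and $\psi\in L^2(0,\infty)$, put*

$$\mathcal E=\|v-k*\psi\|^2+\varepsilon^2\|\psi\|^2+\sum_{j=1}^Jh^{2j}\|k_j*\psi\|^2 .$$

*There is $\tilde\psi\in L^2(0,N-2)$ with $\varepsilon^2\|\tilde\psi\|^2\le\mathcal E$ such that $q=v*\rho_d-k*\tilde\psi$ satisfies $\|q\|^2\le C_J\mathcal E$ and $\|q\|_\infty^2\le C_J\mathcal E/d$.*

**Proof:** Take a smooth $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,1/4]$ and to 0 on $[1/2,\infty)$. Let $\psi_1(s)=\chi(hs)\psi(s)$. Taylor's formula at $h(y-1)$ gives

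$$k*\psi_1(y)=\sum_{j=0}^J\frac{(-h)^j}{j!}\chi^{(j)}(h(y-1))\,k_j*\psi(y)+O\{h^{J+1}(|k|*|\psi|)(y)\}.$$

Since $\chi(h(y-1))=1$ on $[0,2]$, it follows that $\|v-k*\psi_1\|^2\le C_J\mathcal E$. Set $\tilde\psi=\psi_1*\rho_d$, and use $\|\rho_d\|_1=1$ and $\|\rho_d\|^2=1/d$. $\square$

The following lemma is the main step.

**Lemma 5.4** *Suppose that $\hat K$ has only real zeros.*

*(a) Let $h\le1/6$, $h^{J+1}\le\varepsilon$ and $d=S(\varepsilon)+h\le1$. There is a real $\psi\in L^2(0,N-2)$ with*

$$\varepsilon^2\|\psi\|^2+\|w-k*\psi\|^2\le C_Jd,\qquad\|w-k*\psi\|_\infty\le C_J .$$

*(b) If $S(\varepsilon)=o(\varepsilon^{1/2})$, the zeros are simple. For each $\gamma\in(0,1)$ there is then an $\Omega$ such that, for small $h$, we can write $w=k*\psi+p+q$ on $[0,N]$. Here $\psi\in L^2(0,N-2)$ is real,*

$$p(y)=h\sum_{|\omega|<\Omega}\frac i\omega e^{-i\omega y},\qquad\|\psi\|^2\le C\gamma N^3,\qquad\|q\|^2\le C\gamma h,\qquad\|q\|_\infty\le C,$$

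*the sum is over zeros of $\hat K$, and $C$ does not depend on $\gamma$.*

**Proof:** Since $w$, $k$ and $p$ are real, we may construct a complex $\psi$ and take its real part.

By the product formula, $G$ is a locally uniform limit of real polynomials with only real zeros. By Rolle's theorem, so is each $G^{(j)}$. Hence $F_j=-G^{(j+1)}/G^{(j)}$ is analytic with nonnegative imaginary part in the upper half-plane, and is real almost everywhere on $\mathbb R$. For any function $F$ with these properties and any $t>0$, the function $\log|1-itF|$ is harmonic and nonnegative. The Poisson integral of its boundary values is at most its value at $i$, so

$$\int\log(1+t^2F^2)\,d\nu\le2t|F(i)|. \tag{5.2}$$

Put $W^2=\varepsilon^2+\sum_{j=0}^Jh^{2j}(G^{(j)})^2$ on $\mathbb R$. Then

$$W^2/G^2\le(1+\varepsilon^2/G^2)\prod_{j<J}(1+h^2F_j^2). \tag{5.3}$$

For $\Omega\ge0$ define

$$\sigma=\int_{|x|>\Omega}\log\frac{W^2}{G^2}\,d\nu,\qquad\Theta(z)=\exp\Big\{\frac i2\int_{|x|>\Omega}\frac{1+xz}{x-z}\log\frac{W^2}{G^2}\,\nu(dx)\Big\}.$$

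This is the outer function with modulus $|G|/W$ on $|x|>\Omega$ and modulus 1 elsewhere. We have $|\Theta|\le1$ and $\Theta(i)=e^{-\sigma/2}$. Using also $1-1/t\le\log t$, we obtain

$$\int|1-\Theta|^2d\nu\le2-2\Theta(i)\le\sigma,\qquad\int_{|x|>\Omega}(1-G^2/W^2)\,d\nu\le\sigma. \tag{5.4}$$

(a) Take $\Omega=0$. By (5.2) and (5.3), $\sigma\le C_Jd$. The function $\hat w\Theta/\hat k$ has boundary modulus $|\hat w|/W$. By (H3), it is the transform of a function in $L^2(0,\infty)$. For this function and $v=w$, Plancherel's theorem and (5.4) give $\mathcal E\le C\sigma$. Apply Lemma 5.3, and note that

$$\|w-w*\rho_d\|^2\le Cd,\qquad\|w-w*\rho_d\|_\infty\le C. \tag{5.5}$$

(b) A multiple zero would give $|G|\le\varepsilon$ on an interval of length $c\varepsilon^{1/2}$, and hence $S(\varepsilon)\ge c\varepsilon^{1/2}$. So the zeros are simple. Take $J=1$, $\varepsilon=h^2$, and $\Omega>0$ not a zero of $G$. In the rest of this proof, $O(\cdot)$ terms may depend on $\Omega$, but $C$ does not.

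We have $F_0(z)=\sum(\xi-z)^{-1}$, summed symmetrically over the zeros $\xi$ of $G$. The terms with $|\xi|\le\Omega/2$ have a bounded sum on $|x|>\Omega$. Apply (5.2) to the sum of the other terms, and use $1+(a+b)^2\le(1+2a^2)(1+2b^2)$. This gives

$$\sigma\le S(h^2)+O(h^2)+2\sqrt2\,h\sum_{|\xi|>\Omega/2}(1+\xi^2)^{-1}.$$

Fix $\Omega$ so large that $\sigma\le\gamma h$ for small $h$. Its defining formula extends $\Theta$ analytically to the disc $|z|<\Omega$, and shows that $\Theta\to1$ locally uniformly there.

For zeros $\omega$ of $\hat K$ with $|\omega|<\Omega$, put

$$c_\omega=\frac{\hat w(\omega)\Theta(\omega)}{\hat k'(\omega)},\qquad e_\omega(y)=-i\int_0^yk(t)e^{-i\omega(y-t)}dt .$$

The function $e_\omega$ is Lipschitz, vanishes outside $[0,2]$, and has transform $\hat k(z)/(z-\omega)$. Let $v=w-\sum c_\omega e_\omega$, and define

$$\hat\psi_1(z)=\frac{\hat w(z)\Theta(z)}{\hat k(z)}-\sum_{|\omega|<\Omega}\frac{c_\omega}{z-\omega}.$$

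The poles at the $\omega$ cancel, and there is no pole at 0 because $\hat w(0)=0$. By the maximum principle on a slightly smaller disc, and because $|\Theta|=1$ on $(-\Omega,\Omega)$, we have $\hat\psi_1=O(1)$ on that interval. Outside it, $|\hat\psi_1|\le|\hat w|/W+O(1/|x|)$. By (H3), $\psi_1\in L^2(0,\infty)$.

The transform of $v-k*\psi_1$ is $\hat w(1-\Theta)$. Hence (5.4) gives $\mathcal E\le C\sigma+O(h^2)\le C\gamma h$. Lemma 5.3 with $d=\gamma h$, together with (5.5) and the Lipschitz property of the $e_\omega$, yields

$$v=k*\tilde\psi+q_1,\qquad\|\tilde\psi\|^2\le C\gamma N^3,\quad\|q_1\|^2\le C\gamma h,\quad\|q_1\|_\infty\le C .$$

It remains to treat the $e_\omega$. With $N'=N-2$, define on $[0,N']$

$$a_\omega(s)=e^{-i\omega s}/N',\qquad\tau_\omega(s)=-i(1-s/N')e^{-i\omega s}.$$

Then $(z-\omega)\hat\tau_\omega=1-\hat a_\omega$, so $e_\omega=k*\tau_\omega+e_\omega*a_\omega$. Also $\|\tau_\omega\|^2\le N$. For $2\le y\le N'$,

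$$c_\omega\,e_\omega*a_\omega(y)=\frac{\hat w(\omega)\Theta(\omega)}{N'}e^{-i\omega y}=h\{i/\omega+o(1)\}e^{-i\omega y},$$

and elsewhere the left side is $O(h)$. Taking $\psi=\tilde\psi+\sum c_\omega\tau_\omega$ completes the proof. $\square$

**Proof of Theorem 2.1:** *Upper bound.* Trivially $\Delta_n(h)\le nD$, so we may assume $nh^3\ge1$. Lemma 5.1(a) with $\psi_0$ gives $\Delta_n(h)\le C\{(n/h^3)^{1/2}+nh\}$. This suffices if there is a non-real zero.

Otherwise, let $\varepsilon$ solve $\varepsilon^2S(\varepsilon)=1/(nh^2)$. Since $nh^2\ge n^{1/5}$, we have $S(\varepsilon)\to0$, and $\varepsilon\ge n^{-1/2}$ for large $n$. Choose $J$ with $a(J+1)\ge1/2$, and take $\psi$ and $d$ from Lemma 5.4(a). Apply Lemma 5.1(a) to $\psi_0+\ell_0\psi+\ell_1\psi^\sharp$. The residual is bounded and has squared norm at most $Cd$. Hence

$$\Delta_n(h)\le C\{(n/h^3)^{1/2}+\sqrt{nd}/\varepsilon+nhd\}.$$

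Since $\sqrt{nd}/\varepsilon=nh\sqrt{dS(\varepsilon)}\le nhd$, the bound follows.

*Lower bound.* We use Lemma 5.1(b) with $\delta=1/2$. For admissible $u$ it gives

$$\Delta':=\Delta_n(h)+C\sqrt n\ge nh\Big(\int\lambda u-\tfrac32\|u\|^2\Big).$$

We bound $\Delta'$ below by a multiple of each term of $\Gamma_n(h)$. For small $h_0$ and large $n$, the first term absorbs $C\sqrt n$.

(i) Let $H(x)=-\int_0^xL$. Integration by parts and Young's inequality give

$$h\int_0^N\lambda(y)H(hy)\,dy=\|L\|^2,\qquad\|B\{H(h\,\cdot)\}\|\le\sqrt h\,\|L\|. \tag{5.6}$$

Take $u=tH(h\,\cdot)$, where $t=c\min\{1,(nh^3)^{-1/2}\}$ and $c$ is small. Then $\Delta'\ge nt\|L\|^2/2$, which gives the first term.

(ii) Let $\omega$ be a zero of $\hat K$ with $\operatorname{Im}\omega\ge0$. Then $B$ annihilates $e^{i\omega y}$. Integration by parts and the Riemann–Lebesgue lemma give

$$\int_0^N\lambda(y)e^{i\omega y}dy=\frac{\ell_1e^{i\omega N}-\ell_0}{i\omega}+o(1).$$

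By (C3), this is bounded away from zero. Take $u(y)=t\operatorname{Re}e^{i(\omega y+\phi)}$ with a suitable phase $\phi$. If $\omega$ is real, then $\|u\|^2\le t^2N$, and $t=ch$ gives $\Delta'\ge c'nh^2$. If $\omega$ is non-real, then $\|u\|^2\le Ct^2$, and $t=c$ gives $\Delta'\ge c'nh$. This settles the non-real case.

(iii) Suppose that all zeros are real. Take $\varepsilon$ as above and write $S=S(\varepsilon)\le1$. By (ii), we may assume $S\ge Ah$ for a large constant $A$. Let $\mathbf e(y)=e^{-y}$ on $(0,\infty)$, and let $\psi$ attain

$$\eta=\min_{\psi\in L^2(0,\infty)}\big\{\|\mathbf e-k*\psi\|^2+\varepsilon^2\|\psi\|^2\big\}.$$

Put $\tau^2=\|k*\psi\|^2+\varepsilon^2\|\psi\|^2$. By (H1), Jensen's inequality and $\int\log(1+x^2)\,d\nu=\log4$,

$$\langle\mathbf e,k*\psi\rangle^2=|\hat k(i)\hat\psi(i)|^2\le\tfrac14e^{-S}\int(G^2+\varepsilon^2)|\hat\psi|^2(1+x^2)\,d\nu=\tfrac12e^{-S}\tau^2 .$$

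Therefore

$$\eta\ge\tfrac12-\sqrt2\,e^{-S/2}\tau+\tau^2\ge\tfrac12(1-e^{-S})\ge S/4 .$$

Let $u_0=\mathbf e-k*\psi$. Let $B_\infty$ be the analogue of $B$ on the half-line; it commutes with left shifts. The normal equation is $B_\infty u_0=\varepsilon^2\psi$. Hence, for $s\ge0$,

$$v(s):=\langle\mathbf e,u_0(s+\cdot)\rangle=\langle u_0,u_0(s+\cdot)\rangle+\varepsilon^2\langle\psi,\psi(s+\cdot)\rangle .$$

It follows that $v(0)=\eta$ and $|v|\le\eta$. The function $v$ is an average of left shifts of $u_0$, and $v'=v-u_0$. Thus

$$\|v\|\le\sqrt\eta,\qquad\|v'\|\le2\sqrt\eta,\qquad\|B_\infty v'\|\le2\varepsilon\sqrt\eta .$$

Put $v_d(s)=d^{-1}\int_s^{s+d}v$, where $d=\vartheta\eta$ and $\vartheta$ is a small constant. The same three bounds hold for $v_d$. In addition, $|v_d|\le\eta$, $|v_d'|\le2/\vartheta$ and $v_d(0)\ge(1-2\sqrt\vartheta)\eta$. Integration by parts gives

$$\Big|\int_0^N\lambda v_d'\Big|\ge\{(1-2\sqrt\vartheta)|\ell_0|-|\ell_1|\}\eta-\|\ell'\|\sqrt{h\eta}\ge c_1\eta ,$$

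with $c_1>0$, provided $\vartheta$ is small and $A$ is large.

Take $u=\pm tv_d'$ on $[0,N]$, with $t=c\sqrt{S/\eta}\le2c$. Then $\|Bu\|^2\le4c^2\varepsilon^2S=4c^2/(nh^2)$, so $u$ is admissible for small $c$. We obtain

$$\Delta'\ge nh(c_1c\sqrt{S\eta}-6c^2S)\ge nhS(c_1c/2-6c^2).$$

For small $c$ this gives the third term. $\square$

**Proof of Corollary 2.1:** The first two terms of $\Gamma_n$ have sum at least $cn^{5/7}$. With real zeros, $s_K(t)\to0$. Taking $h=An^{-1/5}$ with $A$ large then shows that $\Delta_n^*=o(n^{4/5})$.

In case (b), $s_K(t)=O(t^{-1/5})$. In case (c), $s_K(t)\asymp t^{-1/(2m+1)}$. At the stated bandwidths, the first term balances the third term in (a) and (c), and the second term in (b). The remaining term is of no larger order. The upper bound of Theorem 2.1 gives the stated bound on $\Delta_n^*$. The lower bound gives the matching order and excludes bandwidths of any other order. $\square$

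**Proof of Theorem 3.1:** For the upper bound, apply Lemma 5.1(a) to $\psi_0+\ell_0\psi+\ell_1\psi^\sharp$, with $\psi$ from Lemma 5.4(b). This function has norm at most $N^{3/2}(\|L\|+C\sqrt\gamma)$. The residual is $U+q'$, where $\|q'\|_\infty\le C$, $\|q'\|^2\le C\gamma h$, and

$$U(y)=\ell_0p(y)+\ell_1p(N-y)=h\sum_{|\omega|<\Omega}\frac i\omega(\ell_0-\ell_1e^{i\omega N})e^{-i\omega y}.$$

We have $\|U\|_\infty=O(h)$ and $\|U\|^2\le hQ(N)+O(h^2)$. Hence

$$\int(e^r-1-r)\le\{\tfrac12+o(1)\}\|U\|^2+C\|U\|\|q'\|+C\|q'\|^2\le\tfrac12hQ(N)+C\sqrt\gamma\,h .$$

Now let $\gamma\to0$.

For the lower bound we assume only that the zeros are real, and write $m_\omega$ for their multiplicities. Let $\pi_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\pi_j(1)=(-1)^j\pi_j(0)=\sqrt{2j+1}$. Fix $\Omega$. The functions

$$\sqrt h\,\pi_j(hy)e^{i\omega y},\qquad|\omega|<\Omega,\quad0\le j<m_\omega,$$

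are annihilated by $B$, and their Gram matrix tends to the identity. Let $U$ now be the orthogonal projection of $\lambda$ onto their span. It is real, and $\|U\|_\infty=O(h)$. Integrating by parts as in (ii),

$$\int\lambda U=\|U\|^2=h\sum_{|\omega|<\Omega}\ \sum_{j<m_\omega}(2j+1)\frac{|(-1)^j\ell_0-\ell_1e^{i\omega N}|^2}{\omega^2}+o(h), \tag{5.7}$$

where the outer sum is over distinct zeros. Take

$$u=tH(h\,\cdot)+U,\qquad t=(1-\delta)\{R/(nh^3)\}^{1/2}/\|L\| .$$

By (5.6), this is admissible in Lemma 5.1(b), which gives

$$\Delta_n(h)\ge nt\|L\|^2+\tfrac12nh\|U\|^2-O(nt^2+nht+nh^3+\sqrt n). \tag{5.8}$$

For simple zeros, letting $\Omega\to\infty$ and $\delta\to0$ proves (3.1). $\square$

**Proof of Corollary 3.1:** By Corollary 2.1(b), only $h\asymp n^{-1/7}$ matters. With $Q_*$ in place of $Q(1/h)$, the main terms of (3.1) have a unique minimizer $h^*$. The minimizer and the minimum are the expressions in (3.2). Since $Q$ is uniformly almost periodic, the set $\{Q\le Q_*+\gamma\}$ has bounded gaps for every $\gamma>0$. So there are $t_n\sim1/h^*$ with $Q(t_n)\to Q_*$, and the bandwidths $1/t_n$ attain the minimum asymptotically. Any optimal sequence must do so as well, which forces $h_n\sim h^*$ and $Q(1/h_n)\to Q_*$. $\square$

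**Proof of Theorem 3.2:** Consider a subsequence along which $n^{-5/7}\Delta_n^*$ is bounded. By Theorem 2.1, the zeros are real, and optimal bandwidths satisfy $h\asymp n^{-1/7}$ along it. The double sum in (5.7) is at least $(|\ell_0|-|\ell_1|)^2\sum_{|\omega|<\Omega}m_\omega\omega^{-2}$. Hence (5.8) gives

$$\liminf n^{-5/7}\Delta_n^*\ge\frac76\Big\{\frac{81}{16}R^2\mu_2^3\,\|L\|^4(|\ell_0|-|\ell_1|)^6\Big\}^{1/7}. \tag{5.9}$$

The scale-invariant quantity $R^2\mu_2^3$ is minimized by the biweight (Terrell 1990), for which it equals $225/7^5$. The minimizer is unique. To see this, rescale $K$ to have variance $1/7$, and let $\xi(x)=\frac{15}4(3x^2-1)$, which equals $K_2''$ on $(-1,1)$. Then

$$\int K_2'(K-K_2)'=\int_{|x|>1}\xi K\ge0,$$

so $\|K'\|^2\ge\|K_2'\|^2+\|K'-K_2'\|^2$. Thus the right side of (5.9) exceeds $C_f$ unless $K=K_2$.

For $K=K_2$ we improve (5.8). Add $u_1=b\,1_{[0,\vartheta h]}$ to $u$, where $|b|\le1/8$ is fixed so that $c_2=b\ell_0-b^2/2-4|b|^3>0$. This raises the bound in Lemma 5.1(b) by $\{c_2+o(1)\}\vartheta nh^2$. Since $Bu_1(s)=bK_2(\vartheta h-s-1)$ and $K_2$ vanishes quadratically at $-1$,

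$$\|Bu_1\|^2\le C(\vartheta h)^5\le C'\vartheta^5/(nh^2).$$

Admissibility is restored by reducing $t$ by a fraction $O(\vartheta^{5/2})$, at a cost $O(\vartheta^{5/2}n^{5/7})$. The gain has order $\vartheta n^{5/7}$. For small fixed $\vartheta$ the gain is larger, so (5.9) is strict for $K_2$.

If $\ell_0\ell_1\ge0$, apply Corollary 3.1 to $K_p$ with $p<2$. Here $Q_*=\mu_2(|\ell_0|-|\ell_1|)^2$, and $R^2\mu_2^3\to225/7^5$ as $p\uparrow2$.

If $\ell_0\ell_1<0$, fix $p\in(1,2)$ and $M$. Move the first $M$ positive zeros $\omega_j$ of $\hat K_p$ to nearby rationally independent points $\tilde\omega_j$. That is, define $\tilde K$ as the function with transform

$$\hat K_p(z)\prod_{j\le M}\frac{1-z^2/\tilde\omega_j^2}{1-z^2/\omega_j^2}.$$

By partial fractions, $\tilde K-K_p$ is a linear combination of $K_p$ and the functions

$$\int_{-1}^xK_p(t)e^{-i\omega(x-t)}dt=-\int_x^1K_p(t)e^{-i\omega(x-t)}dt,\qquad\omega=\pm\omega_j .$$

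The coefficients tend to zero as $\tilde\omega_j\to\omega_j$. These functions are Lipschitz, and they are bounded in modulus by $K_p(x)$ because $K_p$ is unimodal. So $\tilde K$ satisfies (C2), and its constants $R$ and $\mu_2$ are close to those of $K_p$. As in Example 1, $S(\varepsilon)\asymp\varepsilon^{1/p}$.

By Kronecker's theorem, the numbers $e^{i\tilde\omega_jt}$, $j\le M$, can be made simultaneously close to $-1$. Hence, for $\tilde K$,

$$Q_*\le\mu_2(|\ell_0|-|\ell_1|)^2+C\sum_{j>M}\omega_j^{-2}.$$

Apply Corollary 3.1, taking first $p$ close to 2, then $M$ large, and then the perturbation small. $\square$
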